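# The communication cost of optimally tuned modal regression for nonrandomly distributed data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Distributed pilot modal regression takes its bandwidth from a uniform pilot sample, and its theory treats that bandwidth as fixed. We ask how much communication is needed to match the best bandwidth that all $N$ observations can support. We consider the Gaussian kernel and a linear model of fixed dimension with bounded covariates and an intercept. In the worst case over symmetric unimodal error laws, and over all ways of storing the data on $2\le K\le\sqrt N$ machines, the answer is $\sqrt N$ up to logarithmic factors. A pilot of about this size, selected by residual rank, attains the oracle variance with leading constant one in four rounds. Conversely, for a normal mixture that depends on $N$, no protocol with $o(\sqrt N/\log^{20}N)$ bits improves on the sample mean under worst-case storage, although the oracle error is nearly $1/N$. This holds for any number of rounds, even with a free uniform pilot of size $o(N/\log^{10}N)$. Under random storage on two machines, $O(\log N)$ bits give error nearly $1/N$ for the same mixture and bounded coefficients.

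**Keywords** Bandwidth selection · Communication complexity · Modal regression · Nonrandom storage · Pilot sample

## 1 Introduction

A data set spread over several machines is usually analyzed by averaging local estimates (Zhang et al., 2013) or by exchanging gradients (Jordan et al., 2019). The standard guarantees for both need each machine to resemble the whole. Wang et al. (2020) removed this requirement by moving a random pilot sample to the master. Li, Wang and Xu (2023) combined that device with the modal regression of Yao et al. (2012). Their distributed pilot modal regression (DPMR) estimator has the same asymptotic variance $\xi(h)\Sigma^{-1}$ as the global estimator with bandwidth $h$, once the pilot size $n$ satisfies $n/\sqrt N\to\infty$. They choose $h$ by minimizing a pilot estimate of $\xi(h)$, a principle that goes back to Jaeckel (1971).

Two matters are left open. *First*, the theory fixes $h$, whereas the appeal of modal regression lies in tuning it. When some observations are much more precise than the rest, the best bandwidth shrinks with $N$ and the rate is faster than $N^{-1/2}$. A uniform pilot may contain none of these observations. *Second*, at a fixed bandwidth the size $\sqrt N$ is only a convenience, since further gradient rounds can compensate for a smaller pilot. It is not clear whether tuning creates a cost that further rounds cannot remove.

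Adaptation to the error law is well studied on one machine, beginning with Stone (1975) and Bickel (1982). For location, Gupta et al. (2023) obtained the sharp constant for a smoothed Fisher information, at smoothing radii down to about $N^{-1/13}$ standard deviations. Compton and Valiant (2025) obtained two-point testing rates, up to logarithms, for mixtures of symmetric log-concave laws. Kao et al. (2024) selected an $L_q$ loss from the data, and Compton and Schramm (2026) studied adaptive and heteroskedastic regression. These works do not constrain communication.

The communication lower bounds of Duchi et al. (2014) and Braverman et al. (2016) give the machines independent samples. Those of Li, Lin and Woodruff (2023) concern worst-case inputs with no sampling model. We know of no earlier result on the cost of the optimal bandwidth for an i.i.d. sample that is stored arbitrarily.

In this article, we determine that cost up to logarithms, for fixed dimension, bounded covariates with an intercept, and symmetric unimodal errors. The upper bound samples each row with probability roughly inversely proportional to the rank of its absolute residual. It holds uniformly over all such error laws, with no condition on moments, smoothness or scale. The lower bound shows that two machines may have to exchange nearly $\sqrt N$ bits to estimate a single parameter at the oracle rate. Thus the order $\sqrt N$ is necessary after all, and a uniform pilot is the wrong way to spend it.

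Section 2 gives the estimator and the two theorems. Section 3 works through examples, and Section 4 discusses limitations. All proofs are in the Appendix.

## 2 Residual pilot modal regression

### 2.1 Problem setup

The rows $(X_i,Y_i)$, $i=1,\dots,N$, are i.i.d. from
$$Y=X^{\mathrm T}\beta_0+\epsilon,\qquad \beta_0\in\mathbb R^p,\quad \epsilon\sim F.$$
Write $r(\beta)=Y-X^{\mathrm T}\beta$, $\Sigma=E(XX^{\mathrm T})$ and $\ell=\log N$.

A *storage rule* assigns the rows to $K$ workers. It may be randomized and may depend on the data and on $\beta_0$. Each worker sees its own set of rows, and the master initially holds none.

In a *protocol*, the workers send bits or rows of their own, in any number of rounds. All parties may use coins that are independent of the data and the storage. The master sees all messages, broadcasts without charge, and outputs the estimate. A row is sent exactly and is charged $\lceil\log_2N\rceil$ bits. The *cost* is the maximum total charge.

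We use the Gaussian kernel. Put $g(u)=e^{-u^2/2}$, $\psi(u)=ug(u)$, and
$$Q(h)=NE\,g(\epsilon/h),\qquad H(h)=NE\,\psi'(\epsilon/h),\qquad V(h)=NE\,\psi^2(\epsilon/h).$$
The variance factor of Li, Wang and Xu (2023) is $\xi(h)=Ns(h)^2$, where $s(h)=h\sqrt{V(h)}/H(h)$. Call $h$ *admissible* if $H(h)^2/Q(h)\ge\ell^9$. Our target is the oracle standard error
$$s_N(F)=\inf\{s(h):h\text{ admissible}\}.\tag{1}$$

**Remark 1** The curvature $\sum_i\psi'(\epsilon_i/h)$ has mean $H(h)$ and variance $O(Q(h))$. Admissibility therefore asks that the full data determine it, with a logarithmic margin. For a smooth density with negative second derivative at zero, $H^2/Q$ has order $Nh^5$ as $h\to0$, the quantity in the bandwidth condition of Yao and Li (2014). Some restriction is needed, since $s(h)$ can be made arbitrarily small by a component of $F$ too rare to appear in the sample.

### 2.2 Residual pilot sample and bandwidth selection

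Set $n=\sqrt N\ell^5$. The workers attach independent uniform variables $U_i\in[0,1]$ to their rows. The uniform pilot is $\mathcal P_0=\{i:U_i\le\bar\pi\}$, where $\bar\pi=n/(N\ell)$. Let $\hat\Sigma$ be the average of $X_iX_i^{\mathrm T}$ over $\mathcal P_0$.

Given a center $\gamma\in\mathbb R^p$, let $J=\lfloor\log_2\{N/(2n)\}\rfloor$, $t_{J+1}=\infty$, and
$$t_j=\min\big\{t:\ \#\{i\in\mathcal P_0:|r_i(\gamma)|\le t\}\ge2^jn\bar\pi\big\},\qquad 0\le j\le J.$$
Row $i$ is in *ring* $j$ if $j$ is the least index with $|r_i(\gamma)|\le t_j$, and then $\pi_i=2^{-j}/\ell$. The *residual pilot* and its weighted sums are
$$\mathcal P(\gamma)=\{i:U_i\le\pi_i\},\qquad \mathbb S_\gamma[\zeta]=\sum_{i\in\mathcal P(\gamma)}\zeta(X_i,Y_i)/\pi_i.$$

We find a good center in two steps. With $\operatorname{sgn}0=1$, let $\gamma_1$ and $\gamma_2$ minimize the norms of
$$\hat S_1(\beta)=\bar\pi^{-1}\sum_{i\in\mathcal P_0}X_i\operatorname{sgn}r_i(\beta)$$
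and
$$\hat S_2(\beta)=\mathbb S_{\gamma_1}\big[X\{\operatorname{sgn}r(\beta)-\operatorname{sgn}r(\gamma_1)\}\big]+\ell\sum_{U_i\le1/\ell}X_i\operatorname{sgn}r_i(\gamma_1),\tag{2}$$
respectively.

Now take $\mathcal P(\gamma_2)$ with its threshold $t_0$, and let $\mathcal B=\{\beta:\|\beta-\gamma_2\|\le t_0\}$. For each $h$, define
$$\hat\beta_h\in\arg\max_{\beta\in\mathcal B}\ \mathbb S_{\gamma_2}[g(r(\beta)/h)].$$
Let $\hat Q(h)$, $\hat H(h)$ and $\hat V(h)$ be the sums $\mathbb S_{\gamma_2}[\chi(r(\hat\beta_h)/h)]$ for $\chi=g$, $\psi'$ and $\psi^2$. Call $h$ *certified* if
$$\hat H(h)\ge T(\hat Q(h)),\qquad\text{where } T(q)=\ell^4\sqrt q\,(1+q/n).$$
Among certified rational bandwidths, choose $\hat h$ to minimize
$$\hat s(h)=h\{\hat V(h)+\hat Q(h)/\ell\}^{1/2}/\hat H(h)\tag{3}$$
to within a factor $1+1/N$. Write $\hat s=\hat s(\hat h)$ and $\hat\beta=\hat\beta_{\hat h}$.

Finally, let $N'=\#\{i:U_i>1/\ell\}$ and
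$$\tilde\beta=\hat\beta+\frac{\hat h}{\hat H(\hat h)}\hat\Sigma^{-1}\tilde G,\qquad \tilde G=\frac N{N'}\sum_{U_i>1/\ell}X_i\,\psi(r_i(\hat\beta)/\hat h).\tag{4}$$

**Remark 2** Several ingredients are familiar. Equation (2) applies the gradient correction of Jordan et al. (2019) and DPMR to the sign score. Portnoy and Koenker (1997) retain the rows near a preliminary fit, and inverse-rank sampling appears in Cohen and Kaplan (2007). Reserving a vanishing fraction of the data for tuning follows Bickel (1982). The new point is that one pilot of size about $\sqrt N$ suffices for every symmetric unimodal $F$. This rests on Lemma 1, which finds a nearly optimal bandwidth with $H\ge cQ^{3/2}/\sqrt{N\ell}$.

### 2.3 Asymptotic properties and algorithm

We use two conditions.

(A1) The dimension $p$ and the law of $X$ are fixed, $\|X\|\le L$ for some $L\ge1$, and $\Sigma$ is positive definite.

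(A2) The error is independent of $X$ and has an even density that is nonincreasing on $(0,\infty)$.

Let $\mathcal F$ be the class of laws in (A2). The density may be unbounded, and $F$ may change with $N$.

**Theorem 1** *Under (A1) and (A2), the following hold uniformly over $F\in\mathcal F$, $\beta_0\in\mathbb R^p$, $K$ and all storage rules. The constant $C$ depends only on the law of $X$.*

(a) *With probability tending to one, Algorithm 1 below sends at most $C\sqrt N\ell^5$ rows in total and $C\ell$ further bits per worker, and $\hat s\le(1+C\ell^{-1/2})s_N(F)$.*

(b) *For every fixed $t>0$,*
$$P\big\{\|\Sigma^{1/2}(\tilde\beta-\beta_0)\|>t\hat s\big\}\le P(\chi^2_p>t^2)+o(1).$$
*The same bound holds with $s_N(F)$ in place of $\hat s$.*

For the converse, consider
$$F_m=\Big(1-\frac mN\Big)\mathcal N(0,1)+\frac mN\,\mathcal N(0,\tau^2),\qquad \tau=\frac{8m}N.$$
About $m$ observations are precise, as in the subset-of-signals model of Liang and Yuan (2020).

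**Theorem 2** *Assume (A1) and (A2), with the first covariate equal to $1$, $K=2$, and $F=F_m$ known. Let the integers $m=m_N$ satisfy $m/\ell\to\infty$ and $m^2\ell=o(\sqrt N)$. Suppose that each row is first revealed to all parties, independently and free of charge, with probability $\varrho=o(1/m)$. Then the output $\check\beta$ of any protocol of cost $o(\sqrt N/m^2)$ satisfies, for every $t>0$,*
$$\liminf_{N\to\infty}\ \sup\ P\big\{\sqrt N|\check\beta_1-\beta_{01}|>t\big\}\ge P(\chi_1^2>t^2).$$
*The supremum is over $\|\beta_0\|\le1$ and storage rules that give the workers $\lfloor N/2\rfloor$ and $\lceil N/2\rceil$ rows. In contrast, $s_N(F_m)\le68\sqrt m/N$ whenever $m\ge72\ell^9$.*

The lower bound is the limiting tail probability of the sample mean in the location model.

**Corollary 1** *Assume (A1) and (A2), with the first covariate equal to $1$ and $2\le K\le\sqrt N$. Error $O_p(s_N(F))$, uniformly over $F\in\mathcal F$, $\beta_0$ and storage rules, is attainable at cost $O(\sqrt N\log^6N)$. It is not attainable at cost $o(\sqrt N/\log^{20}N)$ in any number of rounds.*

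**Algorithm 1**

1. The workers send $\mathcal P_0$. The master computes $\hat\Sigma$ and $\gamma_1$.
2. The master broadcasts $\gamma_1$ and its thresholds. The workers send $\mathcal P(\gamma_1)$ and their parts of the last sum in (2). The master computes $\gamma_2$.
3. The master broadcasts $\gamma_2$ and its thresholds. The workers send $\mathcal P(\gamma_2)$. The master selects $(\hat h,\hat\beta)$ by (3).
4. The master broadcasts $(\hat h,\hat\beta)$. The workers send their parts of $N'$ and of the sum in (4). The master outputs $\tilde\beta$.

The broadcasts contain $O(\ell)$ numbers. In the transmitted sums, each summand is first rounded coordinatewise to a multiple of $1/N$, so each sum takes $O(\ell)$ bits. Ties are broken by a fixed measurable rule, and the output is zero if a step is undefined. Given the rows and the $U_i$, the output does not depend on the storage.

## 3 Examples

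The examples are analytical.

**Example 1** Let $F\in\mathcal F$ be fixed, such as the normal, $t(3)$ or Cauchy law. Every fixed $h$ is eventually admissible, so $Ns_N(F)^2\to\inf_{h>0}\xi(h)$. Theorem 1 then delivers the variance that the bandwidth rule of DPMR aims for.

**Example 2** Let the density be proportional to $\exp(-|x|^\alpha)$ with $0<\alpha<1/2$. For $h\le1$ we have $H\asymp Nh^{1+\alpha}$ and $Q\asymp V\asymp Nh$. Hence $\xi(h)\to0$ as $h\to0$, and no fixed bandwidth is optimal. Theorem 1 gives the rate $N^{-1/(1+2\alpha)}$ up to logarithms, without knowledge of $\alpha$. This is the rate of maximum likelihood for a known cusp (Prakasa Rao, 1968).

**Example 3** Take the setting of Theorem 2 with $m=\lceil\ell^{10}\rceil$ and $\|\beta_0\|\le1$. Under random storage, one worker can run Algorithm 1 on its own half and send the result to precision $1/N$. Table 1 compares this with the two theorems.

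**Table 1** Communication and error in Example 3

| Storage | Communication | Error |
|---|---|---|
| Random | $O(\ell)$ bits | $O_p(\ell^5/N)$ |
| Worst case | Any $o(\sqrt N/\ell^{20})$ bits, plus a uniform pilot of $o(N/\ell^{10})$ rows | At least of order $N^{-1/2}$ |
| Worst case | Algorithm 1, with $O(\sqrt N\ell^5)$ rows | $O_p(\ell^5/N)$ |

The middle line includes DPMR with any bandwidth rule that stays within this budget. It does not conflict with the theorem of Li, Wang and Xu (2023), in which $F$ and $h$ are fixed.

## 4 Summary and discussions

Under the conditions of Corollary 1, the best admissible bandwidth costs $N^{1/2+o(1)}$ in communication. In Example 3 this cost comes from the storage, since it falls to $O(\log N)$ when the same data are split at random.

The results have limits. The hard law depends on $N$, and the hard storage rule depends on the responses and on $\beta_0$. We prove no such bound for a fixed law or for storage based only on covariates. The benchmark (1) is the best admissible modal regression, which need not attain the Fisher information bound. The logarithmic powers are not optimized and are too large for practical use as stated, and we do not bound the master's computing time. Growing dimension and asymmetric errors remain open.

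## Appendix

In Lemmas 1–3 and the proof of Theorem 1, the constants $c,C>0$ and the meaning of "large $N$" depend only on the law of $X$. Expectations of functions with data-dependent parameters treat those parameters as fixed.

Put $M(t)=NP(|\epsilon|\le t)$ and $d(\beta)=M(\|\beta-\beta_0\|)$. By (A2), $M$ is concave with $M(0)=0$. It is therefore subadditive, and $M(\lambda t)\le\lambda M(t)$ for $\lambda\ge1$. Also,
$$M(t)-Ld(\beta)\le NP(|r(\beta)|\le t)\le M(t),\qquad M(h)\le2Q(h).\tag{5}$$
By Khinchine's representation, $\epsilon$ is uniform on $[-W,W]$ given a random $W>0$. Consequently $H(h)=NE\,g(W/h)>0$. Define
$$V^+=V+Q/\ell,\qquad s^+(h)=h\sqrt{V^+(h)}/H(h).$$

**Lemma 1** *For large $N$ and every $F\in\mathcal F$, some rational $h_*$ satisfies*
$$s^+(h_*)\le(1+C\ell^{-1/2})s_N(F),\qquad H(h_*)\ge2T(Q(h_*)).$$

*Proof* The functions $Q$, $H$ and $h^2V$ are continuous and nondecreasing. By (A2), $Q/h$ and $V/h$ are nonincreasing. Moreover $H\le Q$ and $V\le Q$. Writing $u=\epsilon/h$ and differentiating,
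$$hQ'=Q-H=2V(\sqrt2h)\le3V,\qquad hH'=NE[(3u^2-u^4)g(u)]\le9V.\tag{6}$$

All sufficiently large $h$ are admissible. Admissible bandwidths have $Q\ge\ell^9$, so they are bounded away from zero. Since $s(h)\ge\sqrt{h^2V}/N$, we have $s_N(F)>0$.

Choose an admissible $h_1$ with $s(h_1)\le(1+1/\ell)s_N(F)$. Write $Q_1,H_1,V_1$ for the values there, and set $\kappa=\ell^{-1/2}$. If $V_1\ge\kappa Q_1$, take $h_*=h_1$. Otherwise take $h_*^2=h_1^2V_1/(\kappa Q_1)<h_1^2$. In both cases,
$$h_*^2V^+(h_*)\le(1+\kappa)h_1^2V_1.$$
In the second case, (6) gives $H_1\ge(1-3\kappa)Q_1$ and
$$H_1-H(h_*)\le9h_1^2V_1\int_{h_*}^\infty h^{-3}\,dh=\tfrac92\kappa Q_1.$$
Thus in both cases, with $Q_*,H_*$ the values at $h_*$,
$$s^+(h_*)\le(1+C\kappa)s_N(F),\qquad H_*^2\ge\ell^9Q_*/2.\tag{7}$$

Let $\lambda\ge1$, so that $V(\lambda h_*)\le Q(\lambda h_*)\le\lambda Q_*$. If $\lambda h_*$ is admissible, then
$$s(\lambda h_*)\ge s^+(h_*)/2\ge h_*\sqrt{Q_*/\ell}\,/(2H_*).$$
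This yields $H(\lambda h_*)\le a\lambda^{3/2}$ with $a=2\sqrt\ell H_*$. If $\lambda h_*$ is not admissible, then $H(\lambda h_*)^2\le\ell^9\lambda Q_*\le2\lambda H_*^2$, and the same bound holds.

By (6), $(Q/h)'=-H/h^2$. Therefore
$$Q_*=\int_1^\infty\frac{H(\lambda h_*)}{\lambda^2}\,d\lambda\le\int_0^\infty\frac{\min(a\lambda^{3/2},N)}{\lambda^2}\,d\lambda=3a^{2/3}N^{1/3}.$$
Hence $H_*\ge cQ_*^{3/2}/\sqrt{N\ell}=c\ell^{9/2}Q_*^{3/2}/n$. Together with (7), this gives $H_*\ge c\sqrt\ell\,T(Q_*)$. By continuity we may move $h_*$ to a nearby rational. □

For general $\beta$, let $Q(h,\beta)$, $H(h,\beta)$ and $V(h,\beta)$ be defined with $r(\beta)$ in place of $\epsilon$. The symbols $Q,H,V$ alone keep their meaning at $\beta_0$. Put
$$G=NE[X\psi(r(\beta)/h)],\qquad D=Q-Q(h,\beta),\qquad\delta=(\beta-\beta_0)/h.$$

**Lemma 2** *For all $h$ and $\beta$:*

(i) $D\ge cH\min(1,\|\delta\|^2)$;

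(ii) $|H(h,\beta)-H|\le C(\ell D+1)$ *and* $\|G+H\Sigma\delta\|\le C\|\delta\|(\ell D+1)$;

(iii) *if $\|\delta\|\le1$, then* $|V(h,\beta)-V|+\|NE[XX^{\mathrm T}\psi^2(r(\beta)/h)]-V\Sigma\|\le C\|\delta\|Q$.

*Proof* Rescale so that $h=1$. For $\epsilon$ uniform on $[-w,w]$, define
$$k_w(t)=-E\psi(\epsilon-t)=\frac{g(w-t)-g(w+t)}{2w}=g(w)g(t)\frac{\sinh(wt)}w,$$
and let $\Lambda_w(t)=\int_0^{|t|}k_w$. Then $k_w'(0)=g(w)$, and
$$D=NE\Lambda_W(X^{\mathrm T}\delta),\qquad H(h,\beta)=NEk_W'(X^{\mathrm T}\delta),\qquad G=-NE[Xk_W(X^{\mathrm T}\delta)].$$
Since $\sinh x\ge x$ for $x\ge0$, we have $\Lambda_w(t)\ge g(w)\{1-g(t)\}$. With (A1), this gives (i).

For $t>0$,
$$k_w''(t)=k_w(t)\{t^2+w^2-1-2wt\coth(wt)\}.$$
As $x\le x\coth x\le x+1$, it follows that $|k_w''(t)|\le\{3+(w-t)^2\}k_w(t)$. Also,
$$k_w(t)\le g(w-t)\min\{t,1/(2w)\}\le(1+|w-t|)g(w-t).$$
Integrate $|k_w''(v)|$ over $0<v<|t|$, separating $|w-v|\le2\sqrt\ell$ from its complement. This gives
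$$|k_w'(t)-g(w)|\le C\{\ell\Lambda_w(t)+1/N\}.$$
Since $\Lambda_w$ increases in $|t|$, a second integration gives
$$|k_w(t)-g(w)t|\le C|t|\{\ell\Lambda_w(t)+1/N\}.$$
Taking expectations proves (ii). Part (iii) follows from $|(\psi^2)'(u-t)|\le Cg(u)$ for $|t|\le L$. □

We use the relative deviation inequality of Vapnik and Chervonenkis (Boucheron et al., 2005, Theorem 5.1) in the following form. For $N$ i.i.d. points from any law and a class of sets of bounded VC dimension, with probability at least $1-1/N$,
$$|\#A-NP(A)|\le C\{\sqrt{NP(A)\ell}+\ell\}\quad\text{for all sets }A\text{ in the class}.\tag{8}$$
Apply it to the points $(X_i,Y_i,U_i)$. Take the sets formed by intersecting $\{U\le\pi\}$, for $\pi\le1/\ell$, with at most five open or closed half-spaces in $(X,Y)$. Let $\mathcal E$ be the event that (8) holds for this class and $\|\hat\Sigma-\Sigma\|\le\ell/\sqrt n$.

By (8) and Chebyshev's inequality, $P(\mathcal E)\to1$ uniformly. The event $\mathcal E$ belongs to the $\sigma$-field $\mathcal G$ generated by all the $U_i$ and the rows with $U_i\le1/\ell$. Write $\mathbb D_\gamma[\zeta]=\mathbb S_\gamma[\zeta]-NE\zeta$.

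**Lemma 3** *On $\mathcal E$, for large $N$, the following hold for every center $\gamma$.*

(i) $0<|\mathcal P(\gamma)|\le Cn$ *and* $n/2\le M(t_0)\le2n+Ld(\gamma)$.

(ii) *Let $A$ be an intersection of two half-spaces in $(X,Y)$ with $NP(A)\le\mu$. Suppose that $|r(\gamma)|\le t$ on $A\cap\{\|X\|\le L\}$. Then, with $\lambda=\ell^2\{1+M(t)/n\}$,*
$$|\mathbb D_\gamma[1_A]|+\|\mathbb D_\gamma[X1_A]\|\le C(\sqrt{\mu\lambda}+\lambda).$$

*Proof* We have $\ell/\bar\pi=o(n)$. Applying (8) to open and closed slabs shows that the thresholds exist and that
$$2^{j-1}n\le NP(|r(\gamma)|\le t_j)\le2^{j+1}n,\qquad0\le j\le J.$$
The upper bound also holds for $j=J+1$. Thus each of the $O(\ell)$ rings contributes $O(n/\ell)$ pilot rows, and ring $0$ contributes at least one. With (5), this proves (i).

If $A\cap\{\|X\|\le L\}$ meets ring $j\ge1$, then $t>t_{j-1}$, so $2^j\le4M(t)/n$. Each ring is a disjoint union of at most two slabs. By (8), its contribution to $\mathbb D_\gamma[1_A]$ is at most $C(\sqrt{\mu2^j\ell^2}+2^j\ell^2)$ in absolute value. Summing these geometric series gives the first bound. The second follows in the same way, coordinate by coordinate, from
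$$x=\int_0^L(1\{x>v\}-1\{x<-v\})\,dv,\qquad |x|\le L.\qquad\square$$

**Proof of Theorem 1** We work on $\mathcal E$. The communication bound follows from (8) and Lemma 3(i).

*Step 1: the center.* Let $S(\beta)=NE[X\operatorname{sgn}r(\beta)]$, so that $S(\beta_0)=0$. Let $v$ be the unit vector along $\beta-\beta_0$. Concavity of $M$ gives
$$\|S(\beta)\|\ge E\big[|X^{\mathrm T}v|\,M(|X^{\mathrm T}v|\,\|\beta-\beta_0\|)\big]\ge L^{-1}v^{\mathrm T}\Sigma v\;d(\beta)\ge c\,d(\beta).\tag{9}$$
By (8), $\sup_\beta\|\hat S_1-S\|\le CN\ell/\sqrt n$. Hence $d(\gamma_1)\le CN\ell/\sqrt n$.

The signs of $r(\beta)$ and $r(\gamma_1)$ differ on two sets, each an intersection of two half-spaces. On these sets, both $|\epsilon|$ and $|r(\gamma_1)|$ are at most $L(\|\beta-\beta_0\|+\|\gamma_1-\beta_0\|)$. Apply Lemma 3(ii) to the first term of (2), and (8) to the second. Including the rounding error,
$$\|\hat S_2(\beta)-S(\beta)\|\le\frac{C\ell}{\sqrt n}\{d(\beta)+d(\gamma_1)+n\}+C\ell\sqrt N\le\frac{C\ell}{\sqrt n}\,d(\beta)+C\ell\sqrt N.$$
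Since $\|\hat S_2(\gamma_2)\|\le\|\hat S_2(\beta_0)\|$, inequality (9) gives $d(\gamma_2)\le C\ell\sqrt N=o(n)$. By Lemma 3(i), $d(\gamma_2)<M(t_0)\le3n$. In particular, $\beta_0\in\mathcal B$.

*Step 2: the bandwidth.* Fix any $h>0$, write $\mathbb D=\mathbb D_{\gamma_2}$, and put
$$\eta=\ell\sqrt{Q(1+Q/n)}+\ell^2.$$
Let $\beta\in\mathcal B$, and let $I\subset[-uh,uh]$ be an interval. By (5), the set $A=\{r(\beta)\in I\}$ has $NP(A)\le M(uh)\le2(1+u)Q$. On this set, $|r(\gamma_2)|\le uh+Lt_0$. Lemma 3(ii) therefore bounds $|\mathbb D[1_A]|+\|\mathbb D[X1_A]\|$ by $C(1+u)\eta$.

Each $\chi\in\{g,\psi,\psi',\psi^2\}$ satisfies $\int(1+|u|)|\chi'(u)|\,du<\infty$ and
$$\chi(v)=\int_0^\infty\big[\chi'(-u)1\{-u\le v<0\}-\chi'(u)1\{0\le v\le u\}\big]\,du.$$
Consequently,
$$\sup_{\beta\in\mathcal B}\Big\{|\mathbb D[\chi(r(\beta)/h)]|+\|\mathbb D[X\chi(r(\beta)/h)]\|\Big\}\le C\eta.\tag{10}$$

From now on, evaluate $D$, $G$ and $\delta$ at $\hat\beta_h$. Comparison with $\beta_0$ gives $|\hat Q-Q|\le C\eta$ and
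$$D\le\mathbb D[g(r(\hat\beta_h)/h)]-\mathbb D[g(\epsilon/h)]\le C\eta\min(1,\|\delta\|).\tag{11}$$
The factor $\|\delta\|$ comes from integrating (10), with $\chi=\psi$, along the segment from $\beta_0$ to $\hat\beta_h$. Lemma 2(ii) now gives $|\hat H-H|\le C\ell\eta$.

Whenever $Q\ge\ell^8/2$, the definitions give
$$\eta\le C\ell^{-3}\min\{Q,T(Q)\},\qquad\eta^2\le C\ell^{-2}\sqrt Q\,T(Q).\tag{12}$$
In that case $T(\hat Q)/T(Q)=1+o(1)$ and $|\hat H-H|=o(T(Q))$.

If $h$ is certified, then $\hat H\le\hat Q$ forces $\hat Q\ge\ell^8$. Hence $Q\ge\ell^8/2$, and so $H\ge T(Q)/2$. Conversely, $H\ge2T(Q)$ forces $Q\ge\ell^8$ and implies that $h$ is certified. Thus the bandwidth $h_*$ of Lemma 1 is certified.

For every certified $h$, Lemma 2(i), (11) and (12) give
$$\|\delta\|\le C\eta/H\le C\ell^{-3}.\tag{13}$$
By (10) and Lemma 2(iii), $|\hat V-V|\le C\ell^{-3}Q$. It follows that $\hat s(h)/s^+(h)=1+O(\ell^{-2})$ uniformly over certified $h$.

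Certified bandwidths are bounded away from zero, and $s^+(h)\ge h/\sqrt{N\ell}$. So the infimum of (3) is positive and $\hat h$ exists. Comparing $\hat h$ with $h_*$ proves (a).

*Step 3: the update.* Take $h=\hat h$. By (4),
$$\frac{\tilde\beta-\beta_0}h=\big\{\delta+\hat H^{-1}\hat\Sigma^{-1}G\big\}+\hat H^{-1}\hat\Sigma^{-1}(\tilde G-G).$$
Note that $\|\hat\Sigma-\Sigma\|\le\ell/\sqrt n\le\eta/Q\le\eta/H$. By Lemma 2(ii) and (11)–(13), the term in braces has norm at most
$$C\ell\eta^2/H^2\le C\ell^{-1}\sqrt Q/H\le C\ell^{-1/2}\sqrt{V^+}/H.$$

Condition on $\mathcal G$. The pair $(\hat h,\hat\beta)$ is then fixed, $N'/N\to1$, and the remaining rows are i.i.d. from the model. Up to a rounding error $O(1)$, the vector $\tilde G-G$ is a sum of bounded, centered i.i.d. terms. Its covariance is
$$\frac N{N'}\Big\{NE[XX^{\mathrm T}\psi^2(r(\hat\beta)/h)]-GG^{\mathrm T}/N\Big\}=V\Sigma+o(V^+).$$
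Here we used Lemma 2(iii), $\|G\|\le C\eta\le C\ell^{-3}Q$, and $Q\le N$. Moreover, $V^+\ge\ell^7/2\to\infty$.

Consider any sequence of models and of realizations in $\mathcal E$, and any subsequence along which $V/V^+\to v\in[0,1]$. By the Lindeberg theorem, the conditional law of $\Sigma^{1/2}(\tilde\beta-\beta_0)/\hat s$ tends to $\mathcal N(0,vI_p)$. This proves the first assertion of (b), uniformly. The second follows from (a). □

The next lemma adapts the gap-$\ell_\infty$ argument of Bar-Yossef et al. (2004). The chaining and rectangle steps are theirs. The additional requirement here is that the pooled counts be exactly Poisson, so that they can come from an i.i.d. sample. Price and Woodruff (2012) studied a related problem with Gaussian noise.

**Lemma 4** *For each large integer $m$ there are laws $\mu_0,\mu_1$ on pairs $(x,y)$ of nonnegative integers with the following properties.*

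(i) *The sum $x+y$ is Poisson, with mean $2m$ under $\mu_0$ and mean $3m$ under $\mu_1$.*

(ii) *Let two parties hold $(x_i)_{i\le R}$ and $(y_i)_{i\le R}$ and run a deterministic protocol of at most $B$ bits. Let $\Pi_0$ be the law of the transcript when the pairs are independent with law $\mu_0$. Let $\Pi_j$ be its law when pair $j$ has law $\mu_1$ instead. Then, for an absolute constant $C$,*
$$\frac1R\sum_{j=1}^R\mathrm{TV}(\Pi_j,\Pi_0)\le C\sqrt{mB/R}+C/m.$$

*Proof* Put $b=\lfloor\sqrt m\rfloor$ and $k=\lfloor2m/b\rfloor$. By Stirling's formula, there is an absolute $c_0\in(0,1)$ such that the Poisson$(2m)$ law puts mass at least $c_0/(2b)$ on each integer in $[2m,2m+2b)$.

Define $\mu_0$ as follows. Draw a fair bit $z$. With probability $c_0$, draw an offset $o$ uniformly from $\{0,\dots,b-1\}$, and draw uniformly one of the $2k$ edges of the path
$$(0,0),(1,0),(1,1),(2,1),\dots,(k,k).$$
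Let $(a,a')$ be the endpoint of that edge with $a-a'=z$, and set
$$(x,y)=(o+ab,\ 2m-a'b).$$
The sum is then uniform on the integers in $[2m,2m+2b)$. With probability $1-c_0$, set $y=0$ and draw $x$ from the law that makes the overall sum Poisson$(2m)$.

Let $\Xi$ record all these choices except $z$. Given $\Xi$, at most one of $x$ and $y$ is random. For $\mu_1$, draw the sum from Poisson$(3m)$, and let $y$ be the smaller of the sum and $2m$.

Let $\Pi$ denote the transcript under $\mu_0^{\otimes R}$. Measuring information in bits, put
$$I_j=I(z_j;\Pi\mid\Xi_1,\dots,\Xi_R),\qquad I_j'=I((x_j,y_j);\Pi).$$
By independence, $\sum_jI_j\le B$ and $\sum_jI_j'\le B$.

Fix $j$, $o$ and $(\Xi_i)_{i\ne j}$. Let $P_{a,a'}$ be the transcript law when pair $j$ equals $(o+ab,2m-a'b)$. The remaining inputs of the two parties are independent, so $P_{a,a'}(\cdot)=u_a(\cdot)v_{a'}(\cdot)$ for some nonnegative functions $u_a,v_{a'}$.

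Write $\mathsf h^2(P,P')=1-\sum\sqrt{PP'}$. The inequality $v_0+v_a\ge2\sqrt{v_0v_a}$ gives
$$\mathsf h^2(P_{0,0},P_{a,0})+\mathsf h^2(P_{0,a},P_{a,a})\le2\mathsf h^2(P_{0,0},P_{a,a}).$$
By the triangle and Cauchy–Schwarz inequalities, the right side is at most $4k$ times the sum of $\mathsf h^2$ over the edges of the path.

If a fair bit selects one of two laws, its mutual information with a draw from the selected law is at least the $\mathsf h^2$ between them (Bar-Yossef et al., 2004). Averaging over $o$ and $(\Xi_i)_{i\ne j}$, we obtain
$$E\max_{a\le k}\mathsf h^2(P_{0,0},P_{a,0})\le8k^2I_j/c_0.$$

Let $\bar P_{o,a}$ be the average of $P_{a,0}$ over $(\Xi_i)_{i\ne j}$. Each pair $(o,2m)$ has $\mu_0$-probability at least $c_0/(4kb)$. Hence $E_o\mathrm{KL}(\bar P_{o,0}\,\|\,\Pi_0)\le4kI_j'/c_0$. Pinsker's inequality, the bound $\mathrm{TV}\le\sqrt2\,\mathsf h$ and convexity yield
$$E_o\max_{a\le k}\mathrm{TV}(\bar P_{o,a},\Pi_0)\le Ck\sqrt{I_j}+C\sqrt{kI_j'}.$$

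Under $\mu_1$, the sum lies in $[2m,4m]$ with probability at least $1-3/m$. The pair is then $(o+ab,2m)$ for some $o$ and some $a\le k$. The Poisson mass function is unimodal and bounded by $C/\sqrt m$, so each value of $o$ has probability at most $C/b$. Thus
$$\mathrm{TV}(\Pi_j,\Pi_0)\le3/m+Ck\sqrt{I_j}+C\sqrt{kI_j'}.$$
Average over $j$ and use $k^2\le Cm$. □

**Proof of Theorem 2** Let $B=o(\sqrt N/m^2)$ be the cost, and let $\phi$ be the standard normal density. Fix $\Gamma>1$; constants may depend on it.

*Step 1: the storage rule.* Let $\theta_1,\dots,\theta_R$ be the multiples of $4\tau$ in $[-\Gamma/\sqrt N,\Gamma/\sqrt N]$, so that $R\asymp\sqrt N/m$. In model $j$, take $\beta_0=(\theta_j,0,\dots,0)^{\mathrm T}$. Then $Y$ is independent of $X$.

Let $f_i$ be the density of $\mathcal N(\theta_i,\tau^2)$, and put
$$\omega(y)=\frac{2m}N\sum_if_i(y)=\frac14\sum_i\phi\Big(\frac{y-\theta_i}\tau\Big)\le\frac14\Big\{\phi(0)+\frac14\Big\}<0.17.$$
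For $|y|>0.1$ we also have $\omega(y)\le R\phi(y/(2\tau))$. Hence, for large $N$ and all $|\theta|\le\Gamma/\sqrt N$,
$$\omega\le\tfrac12(1-m/N)\,\phi(\cdot-\theta).$$
The density of $Y$ in model $j$ therefore splits into nonnegative parts:
$$\frac{2m}N\sum_if_i+\frac mNf_j+\big\{(1-m/N)\phi(\cdot-\theta_j)-\omega\big\}.$$
Accordingly, each row has a latent label. It is either a *cell* $i$, with response density $f_i$, or the *background*, given by the term in braces. Cell $j$ has probability $3m/N$, and every other cell has probability $2m/N$.

The storage rule draws the labels given the data. It splits each cell count into $(x_i,y_i)$ by the law $\mu_0$ conditioned on the sum, using $\mu_1$ for cell $j$. Worker 1 receives $x_i$ random rows of cell $i$, and worker 2 receives the rest. Random background rows fill both workers to the required sizes. If this is impossible, which has probability $o(1)$, the rule uses any balanced split.

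The cells have total probability $q=O(N^{-1/2})$. The total variation distance between Binomial$(N,q)$ and Poisson$(Nq)$ is at most $q$ (Barbour and Hall, 1984). Up to an error $o(1)$, we may therefore take the pairs to be independent, with law $\mu_1$ in cell $j$ and $\mu_0$ elsewhere. Since $m/\ell\to\infty$, all counts are at most $4m$ with probability $1-o(1)$. Truncate $x_i$ and $y_i$ at $4m$ in what follows.

*Step 2: reduction to counts.* Generate publicly, for each worker, a list of $4m$ independent rows per cell and a background list as long as its required sample size. Mark every entry independently with probability $\varrho$. A worker builds its sample from initial segments of its lists, according to its counts. The marked entries that it uses form its part of the free pilot.

Call a cell *exposed* if either of its lists contains a mark. A given cell is exposed with probability at most $8m\varrho=o(1)$. Draw the pairs of the exposed cells publicly from $\mu_0$. This alters model $j$ only when cell $j$ is exposed. Let $\Omega$ consist of these pairs, the lists, the marks and all coins of the protocol.

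Given $\Omega$, the free pilot is known once each worker announces its total cell count. Any transmitted row can be named by its list and position in $O(\ell)$ bits. We thus obtain a deterministic protocol on the unexposed pairs, of length $O(B+\ell)$, whose transcript together with $\Omega$ determines $\check\beta_1$.

For this protocol, let $\Delta_j(\Omega)=\mathrm{TV}(\Pi_j,\Pi_0)$ if cell $j$ is unexposed, and let $\Delta_j(\Omega)=0$ otherwise. By Lemma 4, for every $\Omega$,
$$\frac1R\sum_j\Delta_j(\Omega)\le C\sqrt{m(B+\ell)/R}+C/m=o(1).\tag{14}$$

*Step 3: the background.* The law of $\Omega$ depends on $j$ only through the $N$ background responses. Take $N_1=\lceil N+N^{2/3}\rceil$ independent $\mathcal N(\theta_j,1)$ variables. Reject a value $y$ with probability $\omega(y)/\{(1-m/N)\phi(y)\}$, which does not depend on $j$.

The expected number rejected is $O(\sqrt N)$, so at least $N$ values remain with probability $1-o(1)$. Their density differs from the background density in $L_1$ by at most
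$$C\int\omega(y)\,\big|e^{y\theta_j-\theta_j^2/2}-1\big|\,dy=O(N^{-3/2}).$$
Thus, up to total variation $o(1)$ uniformly in $j$, we can generate $\Omega$ from this normal sample by a rule that does not involve $j$.

Let $P_\theta$ and $E_\theta$ refer to a normal sample with mean $\theta$. The likelihood ratio of $P_{\theta_j}$ to $P_0$ has second moment $e^{N_1\theta_j^2}\le e^{2\Gamma^2}$. Hence $E_{\theta_j}\Delta_j\le e^{\Gamma^2}(E_0\Delta_j)^{1/2}$, and (14) gives $R^{-1}\sum_jE_{\theta_j}\Delta_j\to0$.

Let $\check\theta$ be the output when every pair is drawn from $\mu_0$. It is a randomized function of the normal sample alone. We have shown that
$$\frac1R\sum_jP_{\text{model }j}\big\{\sqrt N|\check\beta_1-\theta_j|\le t\big\}\le\frac1R\sum_jP_{\theta_j}\big\{\sqrt N|\check\theta-\theta_j|\le t\big\}+o(1).$$

By sufficiency of the normal sample mean, the average on the right is at most
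$$\int\sup_{a\in\mathbb R}\ \frac1R\sum_{j:\,\sqrt N|\theta_j-a|\le t}\phi(z-\sqrt{N_1}\,\theta_j)\,dz.$$
By Riemann approximation, the integrand is at most $P(\chi_1^2\le t^2)/(2\Gamma)+o(1)$, uniformly in $z$. The region $|z|>\Gamma+\sqrt\Gamma$ contributes at most $P(\chi_1^2>\Gamma)+o(1)$. So the integral is at most
$$(1+\Gamma^{-1/2})P(\chi_1^2\le t^2)+P(\chi_1^2>\Gamma)+o(1).$$
Letting $N\to\infty$ and then $\Gamma\to\infty$ proves the lower bound.

Finally, at $h=\tau$ the law $F_m$ has $H\ge2^{-3/2}m$ and $V\le Q\le m+N\tau=9m$. Hence $H^2/Q\ge m/72$ and $s(\tau)\le68\sqrt m/N$. □

**Proof of Corollary 1** Stop Algorithm 1 if it exceeds the bounds in Theorem 1(a). Its cost is then $O(\sqrt N\ell^6+K\ell)$, and Theorem 1(b) still holds. For the converse, leave $K-2$ workers empty and apply Theorem 2 with $m=\lceil\ell^{10}\rceil$, for which $s_N(F_m)=o(N^{-1/2})$. □
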